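# The price of permissive step acceptance in nonlinear constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flexible penalty function of Curtis and Nocedal accepts a step whenever some penalty parameter in an interval $[\pi^l,\pi^u]$ approves of it. We determine the worst-case cost of this freedom for line search sequential quadratic programming without second-order corrections. Under standard boundedness and regularity assumptions, the method needs $\Theta(\pi^u\epsilon^{-2})$ iterations in the worst case to reach accuracy $\epsilon$, where $\pi^u$ is the initial upper parameter. No further relaxation of the acceptance test improves this order. For each small $\epsilon$ we construct one problem, with four variables, one constraint and constants independent of $\epsilon$, on which the following holds when identity matrices are used as Hessian approximations. Every sequence of step-lengths in $(0,1]$ needs $\Omega(\pi\epsilon^{-2})$ iterations if it takes the full step whenever that step restores feasibility exactly and satisfies the Armijo condition for the parameter $\pi$. A moderate penalty parameter solves the same problem in $O(\epsilon^{-2})$ iterations.

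*Keywords:* constrained optimization; sequential quadratic programming; flexible penalty functions; worst-case complexity; lower bounds.

## 1. Introduction

This paper concerns the limits of step acceptance mechanisms for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth. We ask how much a line search sequential quadratic programming (SQP) method can gain, in the worst case, by accepting more steps than a penalty function does.

The classical test (Han, 1977; Powell, 1978) demands a sufficient decrease in

$$\phi_\pi(x)\triangleq f(x)+\pi\|c(x)\|. \tag{1.2}$$

When $\pi$ is large and the constraints are curved, this test forces short steps; see Maratos (1978), Chamberlain *et al.* (1982) and Byrd *et al.* (2008). A filter (Fletcher & Leyffer, 2002) has no such parameter, but it may reject a step that reduces infeasibility.

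Curtis & Nocedal (2008) designed the flexible penalty function to avoid both kinds of blocking. It accepts a step if $\phi_\pi$ decreases sufficiently for some $\pi\in[\pi^l,\pi^u]$. A large $\pi^u$ admits steps towards the feasible set, and a small $\pi^l$, which is raised gradually, admits steps away from it. They proved global convergence, and in their experiments the initial value of $\pi^u$ made little difference. The device has since been used by Gill & Robinson (2013) and Curtis *et al.* (2026). One might therefore hope for a guarantee that is independent of $\pi^u$, if not for this method then for one with a better update of $\pi^l$ or a more generous test.

We show that no such guarantee exists. Call a run *$\pi$-permissive* if it takes the full SQP step whenever that step leads from an infeasible point to an exactly feasible one and satisfies the Armijo condition for $\phi_\pi$. All its other step-lengths are arbitrary numbers in $(0,1]$. They may be random, or chosen with complete knowledge of the problem. With accuracy $\epsilon$ defined by (2.2) below, our results are as follows.

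1. Under the usual boundedness and regularity assumptions, the flexible penalty method needs $O(\pi^u\epsilon^{-2})$ iterations, where $\pi^u$ is the initial upper parameter (Theorem 3.5).
2. For each small $\epsilon$ there is one problem in four variables, satisfying those assumptions with absolute constants, on which every $\pi$-permissive run with identity Hessian approximations needs $\Omega(\pi\epsilon^{-2})$ iterations. The problem does not depend on $\pi$. The bound persists if the run is allowed a small multiple of $\epsilon^{-2}$ exceptions to permissiveness (Theorem 4.5).
3. Consequently, the worst-case cost of the flexible penalty method is $\Theta(\pi^u\epsilon^{-2})$ iterations and $\Theta(\pi^u\log(\pi^u)\epsilon^{-2})$ function evaluations (Corollary 4.6).

The problem in the second result is solved in $O(\epsilon^{-2})$ iterations if $\pi^u$ is moderate. The extra factor is thus caused entirely by the commitment to accept steps that look excellent. If that commitment extends to every full step that restores feasibility, no choice of the other step-lengths gives convergence.

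The closest upper bound known to us is Theorem 1 of Curtis *et al.* (2024), which gives $O(\epsilon^{-2})$ iterations for line search SQP with a single, monotonically updated parameter. Berahas *et al.* (2025) and Smee & Roosta (2026) give complexity results for noisy and inexact methods. With a flexible penalty function an additional argument is needed, because an accepted step may increase $\phi_{\pi^l}$.

Lower bounds of order $\epsilon^{-2}$ are known from unconstrained optimization (Cartis *et al.*, 2010; Carmon *et al.*, 2020), and we borrow from that work the practice of chaining many rescaled obstacles. Those bounds do not involve a penalty parameter. Chamberlain (1979) showed that a particular rule for changing penalty parameters can make SQP cycle. To our knowledge, no earlier result gives the joint order in $\pi$ and $\epsilon$ for all relaxations of the penalty function test.

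## 2. Permissive step acceptance

In this section we fix the framework, recall the flexible penalty method and define the class of runs covered by the lower bound.

*Notation.* All norms are Euclidean. We write $g=\nabla f$ and let $A$ be the Jacobian of $c$. A subscript $k$ denotes evaluation at $x_k$, and $h_k\triangleq\|c_k\|$. We put $a_+\triangleq\max\{a,0\}$.

Given a symmetric matrix $W_k$, the SQP step $d_k$ and its multiplier $\lambda_k^+$ solve

$$W_kd_k+A_k^{\mathrm T}\lambda_k^+=-g_k,\qquad A_kd_k=-c_k. \tag{2.1}$$

A *run* is any sequence $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k\in(0,1]$. The directional derivative of $\phi_\pi$ along $d_k$ is $D_k(\pi)\triangleq g_k^{\mathrm T}d_k-\pi h_k$. With the same scaling of tolerances as in Curtis *et al.* (2024), we call $x$ *$\epsilon$-stationary* if

$$\operatorname{res}(x)\triangleq\min_\lambda\|g(x)+A(x)^{\mathrm T}\lambda\|\le\epsilon\quad\text{and}\quad\|c(x)\|\le\epsilon^2. \tag{2.2}$$

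Our lower bound uses only the first inequality.

The following is the primal iteration of Algorithm 3.1 in Curtis & Nocedal (2008). Their multiplier estimates influence it only through $W_k$.

**ALGORITHM 2.1 (Flexible penalty method).** Choose $x_0$, $0<\pi_0^l\le\pi_{-1}^u$, $\kappa^l,\kappa^u>0$ and $\eta,\sigma\in(0,1)$. For $k=0,1,\dots$:

1. Compute $d_k$ from (2.1). Put $\chi_k=0$ if $h_k=0$, and otherwise
$$\chi_k=\frac{g_k^{\mathrm T}d_k+\frac12(d_k^{\mathrm T}W_kd_k)_+}{(1-\sigma)h_k}.$$
2. Put $\pi_k^u=\pi_{k-1}^u$ if $\pi_{k-1}^u\ge\chi_k$, and $\pi_k^u=\chi_k+\kappa^u$ otherwise. Put $\pi_k^m=\max\{\pi_k^l,\chi_k\}$.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$\phi_\pi(x_k+\alpha d_k)\le\phi_\pi(x_k)+\eta\alpha D_k(\pi_k^m) \tag{2.3}$$
for some $\pi\in[\pi_k^l,\pi_k^u]$. Set $x_{k+1}=x_k+\alpha_kd_k$.
4. If this step satisfies (2.3) with $\pi=\pi_k^l$, put $\pi_{k+1}^l=\pi_k^l$. Otherwise put
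$$\pi_{k+1}^l=\min\Big\{\pi_k^u,\ \pi_k^l+\max\big\{\tfrac1{10}(\nu_k-\pi_k^l),\kappa^l\big\}\Big\},\qquad \nu_k=\frac{f_{k+1}-f_k}{h_k-h_{k+1}}. \tag{2.4}$$

Both $\{\pi_k^l\}$ and $\{\pi_k^u\}$ are nondecreasing, and $\pi_k^l\le\pi_k^m\le\pi_k^u$. The lower bound will use just one feature of this algorithm.

**DEFINITION 2.2.** Fix $\eta\in(0,1)$. The step $d_k$ is *restoring* if $c_k\neq0$ and $c(x_k+d_k)=0$. It is *$\pi$-restoring* if, in addition, $\phi_\pi(x_k+d_k)\le\phi_\pi(x_k)+\eta D_k(\pi)$, that is,

$$f(x_k+d_k)-f_k-\eta g_k^{\mathrm T}d_k\le(1-\eta)\pi h_k. \tag{2.5}$$

The step is *blocked* if $\alpha_k<1$. A run is *$\pi$-permissive* if it blocks no $\pi$-restoring step.

**LEMMA 2.3.** *Every run of Algorithm 2.1 is $\pi_{-1}^u$-permissive. This remains true for any other choice of parameters with $\pi_k^l\le\pi_k^m\le\pi_k^u$ and $\pi_k^u\ge\pi_{-1}^u$.*

*Proof.* We have $(1-\eta)\pi_{-1}^u\le\pi_k^u-\eta\pi_k^m$. For a restoring step, (2.5) with $\pi=\pi_{-1}^u$ therefore implies (2.3) with $\alpha=1$ and $\pi=\pi_k^u$. □

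Ordinary backtracking on $\phi_\pi$ is also $\pi$-permissive. So are its nonmonotone version in the style of Grippo *et al.* (1986) and any line search that tries the full step first and accepts it when either $\phi_\pi$ or some other test approves.

## 3. An upper bound for the flexible penalty method

In this section we bound the cost of Algorithm 2.1. We use a quantitative form of Assumption 3.2 of Curtis & Nocedal (2008), with the trial points included explicitly.

**ASSUMPTION 3.1.** There are a constant $L\ge1$ and a convex set $\mathcal X$ containing all the points $x_k$ and $x_k+d_k$ such that:

(a) $f$, $c$ and their first and second derivatives are bounded in norm by $L$ on $\mathcal X$;

(b) each $A_k$ has full row rank and smallest singular value at least $1/L$;

(c) $\|W_k\|\le L$, and $u^{\mathrm T}W_ku\ge\|u\|^2/L$ whenever $A_ku=0$.

Put $\underline\pi=\min\{1,\pi_0^l\}$. In this section the symbols $\gamma,\gamma',\gamma_1,\gamma_2,\dots$ denote positive constants that depend only on $L,\eta,\sigma,\kappa^l,\kappa^u$ and $\underline\pi$. In particular, they do not depend on $\pi_{-1}^u$. Unnumbered constants may change from one statement to the next.

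The first lemma is essentially contained in Lemmas 3.3–3.8 of Curtis & Nocedal (2008). We include a proof to make the dependence of the constants clear.

**LEMMA 3.2.** *Let $\Delta_k\triangleq\|d_k\|^2+\pi_k^lh_k$. For all $k$,*

$$\|d_k\|\le\gamma_1,\qquad\chi_k\le\gamma_1,\qquad D_k(\pi_k^m)\le-\gamma_2\Delta_k.$$

*Proof.* Drop the index $k$ and write $d=u+v$, with $Au=0$ and $v$ in the range of $A^{\mathrm T}$. Then $\|v\|\le Lh\le L^2$. By (2.1),

$$\|u\|^2/L\le u^{\mathrm T}Wu=-u^{\mathrm T}(g+Wv).$$

Hence $u$ and $d$ are bounded, and so is $\|\lambda^+\|\le L\|g+Wd\|$. It follows that, for some $\gamma$,

$$d^{\mathrm T}Wd\ge\|d\|^2/L-\gamma h,\qquad g^{\mathrm T}d=-d^{\mathrm T}Wd+c^{\mathrm T}\lambda^+\le-d^{\mathrm T}Wd+\gamma h. \tag{3.1}$$

The numerator of $\chi$ is thus at most $(-d^{\mathrm T}Wd)_++\gamma h\le2\gamma h$, which bounds $\chi$. Next,

$$D(\pi^m)\le-\tfrac12(d^{\mathrm T}Wd)_+-\sigma\pi^mh.$$

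This follows from $\pi^m\ge\chi$ if $h>0$, and from (3.1) if $h=0$. With $\vartheta=\min\{1,\sigma\underline\pi/\gamma\}$ we have

$$(d^{\mathrm T}Wd)_+\ge\vartheta\,d^{\mathrm T}Wd\ge\vartheta\|d\|^2/L-\sigma\underline\pi h.$$

Therefore $D(\pi^m)\le-\frac{\vartheta}{2L}\|d\|^2-\frac\sigma2\pi^lh$. □

In particular,

$$\pi_k^u\le\bar\pi\triangleq\max\{\pi_{-1}^u,\gamma_1+\kappa^u\}\le\gamma\pi_{-1}^u. \tag{3.2}$$

The penalty function can have a range of order $\bar\pi$, and the step-lengths can be of order $1/\bar\pi$. Estimating these separately would give a bound quadratic in $\bar\pi$. We instead follow the quantity $\Psi_k$ defined by

$$\Phi_k\triangleq1+L+f_k+\pi_k^lh_k,\qquad\Psi_k\triangleq\pi_k^l/\Phi_k.$$

Its reciprocal is a shifted and scaled penalty function, a familiar device; see, e.g., Byrd *et al.* (2000). Note that

$$1+\pi_k^lh_k\le\Phi_k\le1+2L+\pi_k^lh_k,\qquad0<\Psi_k\le\pi_k^l. \tag{3.3}$$

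The next result shows that $\Psi_k$ controls the step-length.

**LEMMA 3.3.** *For all $k$, $\alpha_k\Psi_k\ge\gamma_3$.*

*Proof.* If $\alpha_k=1$, use $1/\Psi_k\le(1+2L)/\underline\pi+L$. Otherwise (2.3) fails for $\alpha=2\alpha_k$ and $\pi=\pi_k^m$. By Taylor's theorem and (2.1),

$$\phi_\pi(x_k+\alpha d_k)\le\phi_\pi(x_k)+\alpha D_k(\pi)+\tfrac12L(1+\pi)\alpha^2\|d_k\|^2\qquad(0\le\alpha\le1).$$

Hence $L(1+\pi_k^m)\alpha_k\|d_k\|^2>(1-\eta)\gamma_2\Delta_k$. Since $1+\pi_k^m\le1+\gamma_1+\pi_k^l$ is at most a constant multiple of $\pi_k^l$, we obtain

$$\alpha_k\ge\gamma\frac{\Delta_k}{\pi_k^l\|d_k\|^2}\ge\gamma\Big(\frac1{\pi_k^l}+\frac{h_k}{\gamma_1^2}\Big)\ge\frac{\gamma'}{\Psi_k}.\qquad\square$$

Let $\mathcal I^l$ be the set of iterations whose accepted step satisfies (2.3) with $\pi=\pi_k^l$, and let $\mathcal I^u$ contain the others. Iterations of the first kind increase $\Psi_k$. In those of the second kind, the update (2.4) pays for any decrease.

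**LEMMA 3.4.** *We have*

$$\Psi_{k+1}-\Psi_k\ge\begin{cases}\gamma_4(\|d_k\|^2+h_k),&k\in\mathcal I^l,\\-10(\pi_{k+1}^l-\pi_k^l),&k\in\mathcal I^u.\end{cases}$$

*Proof.* Let $k\in\mathcal I^l$. Then $\pi_{k+1}^l=\pi_k^l$ and $\Phi_k-\Phi_{k+1}\ge\eta\gamma_2\alpha_k\Delta_k$. By Lemma 3.3 and (3.3),

$$\Psi_{k+1}-\Psi_k\ge\Psi_k\frac{\Phi_k-\Phi_{k+1}}{\Phi_k}\ge\eta\gamma_2\gamma_3\frac{\Delta_k}{1+2L+\Delta_k}.$$

The last fraction increases with $\Delta_k$. We may therefore replace $\Delta_k$ by the smaller, bounded quantity $\underline\pi(\|d_k\|^2+h_k)$, which gives the first case.

Let $k\in\mathcal I^u$. Then (2.3) fails at $\pi_k^l$ and holds at some $\pi\in(\pi_k^l,\pi_k^u]$. Subtracting the two inequalities gives $h_{k+1}<h_k$, and $D_k(\pi_k^m)\le0$ then gives $\nu_k\le\pi_k^u$. With $\xi=(\nu_k-\pi_k^l)_+$, the update (2.4) thus yields $\pi_{k+1}^l-\pi_k^l\ge\xi/10$. Moreover,

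$$\Phi'\triangleq1+L+f_{k+1}+\pi_k^lh_{k+1}=\Phi_k+(\nu_k-\pi_k^l)(h_k-h_{k+1})\le\Phi_k(1+\xi/\pi_k^l).$$

The function $\pi\mapsto\pi/(1+L+f_{k+1}+\pi h_{k+1})$ is increasing, so

$$\Psi_{k+1}\ge\frac{\pi_k^l}{\Phi'}\ge\Psi_k\Big(1-\frac\xi{\pi_k^l}\Big)\ge\Psi_k-\xi.\qquad\square$$

Summing these estimates gives the upper bound.

**THEOREM 3.5.** *Under Assumption 3.1, Algorithm 2.1 satisfies*

$$\sum_{k=0}^\infty\big(\operatorname{res}(x_k)^2+\|c_k\|\big)\le\gamma_5\pi_{-1}^u.$$

*Hence at most $\gamma_5\pi_{-1}^u\epsilon^{-2}$ iterates fail to be $\epsilon$-stationary. Each iteration examines at most $\gamma_5\log(2+\pi_{-1}^u)$ trial points.*

*Proof.* By Lemma 3.4, the sequence $\Psi_k+10\pi_k^l\in(0,11\bar\pi]$ is nondecreasing, and

$$\sum_{k\in\mathcal I^l}(\|d_k\|^2+h_k)\le11\bar\pi/\gamma_4.$$

An iteration in $\mathcal I^u$ has $\pi_k^l<\pi_k^u$. It either raises $\pi^l$ by at least $\kappa^l$ or sets $\pi_{k+1}^l=\pi_k^u$. The latter happens at most once for each value taken by $\pi^u$, and these values differ by at least $\kappa^u$. Thus $|\mathcal I^u|\le\bar\pi/\kappa^l+\bar\pi/\kappa^u+1$, and each such iteration has $\|d_k\|^2+h_k\le\gamma_1^2+L$.

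The bound on the sum now follows from (3.2) and $\operatorname{res}(x_k)\le\|W_kd_k\|\le L\|d_k\|$. Finally, the number of trial points is $\log_2(2/\alpha_k)$, and $\alpha_k\ge\gamma_3/\bar\pi$ by Lemma 3.3. □

The choice $\pi_0^l=\pi_{-1}^u=\pi\ge\max\{1,\gamma_1\}$ turns Algorithm 2.1 into ordinary backtracking on $\phi_\pi$. That method therefore also needs $O(\pi\epsilon^{-2})$ iterations.

## 4. A lower bound for all permissive runs

In this section we construct a problem on which no permissive run does better. Throughout, $W_k=I$, the step-lengths $\alpha_k\in(0,1]$ are arbitrary, and "smooth" means $C^\infty$. Unless stated otherwise, constants are absolute.

The problem is a chain of about $\epsilon^{-2}$ traps. In each trap two of the variables move in a ring, part of which is a *gate*. Every full step from the gate lands on the feasible set and back in the ring. The only way to leave the ring is to block such a step. Just before the gate the constraint is curved, so a run that approaches the gate in few steps arrives with a large constraint violation. The full step is then $\pi$-restoring, and a permissive run has to take it.

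Fix a smooth convex function $q:\mathbb R\to\mathbb R$ with

$$q=0\ \text{on }[2,\infty),\qquad-1\le q'\le0,\qquad q''\ge1\ \text{on }[\tfrac54,\tfrac74]. \tag{4.1}$$

For a scale $\rho>0$, to be chosen proportional to $\epsilon$, put

$$\beta(s)\triangleq\frac1{1+\rho^2q'(s)^2}\in[1-\rho^2,1].$$

### 4.1 *A trap in the plane*

Write $\zeta=(s,w)\in\mathbb R^2$, and let $\zeta_*=(200,5)$ and $Q(\zeta)=\frac12\|\zeta-\zeta_*\|^2$. Define the corridor, the approach and the gate by

$$\mathcal C=[0,100]\times[-1,1],\qquad\mathcal A=[1,2)\times[-1,1],\qquad\mathcal G=[2,99)\times[-1,1].$$

**LEMMA 4.1.** *There are a compact set $\mathcal R\supset\mathcal C$, a smooth function $F_0$ on $\mathbb R^2$ with $F_0-Q$ compactly supported, and $\rho_0\in(0,\frac1{10}]$ such that the following hold for all $\rho\le\rho_0$, where*

$$p(\zeta)\triangleq-\big(\beta(s)\,\partial_sF_0(\zeta),\ \partial_wF_0(\zeta)\big).$$

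(i) *$\nabla F_0\neq0$ on $\mathcal R$. The closed unit disc about $\zeta_*$ lies in $\mathcal R$, and $\|\nabla F_0\|\le\frac1{10}$ on this disc.*

(ii) *If $\zeta\in\mathcal G$, then $\zeta+p(\zeta)$ lies in $\mathcal R\setminus\mathcal C$ and has first coordinate at least $2$.*

(iii) *If $\zeta\in\mathcal R\setminus\mathcal G$ and $\alpha\in(0,1]$, then $\zeta+\alpha p(\zeta)\in\mathcal R$. If this point lies in $\mathcal A\cup\mathcal G$, then $\zeta\in[0,2)\times[-1,1]$.*

(iv) *On $\mathcal A$, the first component of $p$ is at least $196$.*

*Proof.* We first build a slow circulation in a ring and then add a fast motion in the corridor.

*The ring.* Take compact convex sets with smooth boundaries such that

$$[-2,102]\times[1,3]\subset\mathcal B_1\subset[-3,103]\times[1,3],$$

$$[-400,500]\times[-1,10]\subset\mathcal B_2\subset\mathbb R\times[-1,10].$$

Let $\mathcal R=\mathcal B_2\setminus\operatorname{int}\mathcal B_1$. In polar coordinates $\zeta=(50,2)+r(\sin\theta,-\cos\theta)$, the two boundaries are graphs of smooth functions $r_1(\theta)<r_2(\theta)$. Put

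$$b=1-2\,\frac{r-r_1(\theta)}{r_2(\theta)-r_1(\theta)}.$$

Then $(\theta,b)$ are smooth coordinates away from $(50,2)$, and $\mathcal R=\{|b|\le1\}$.

Let $\Sigma_z$ denote the sector $\{|s-50|\le z(2-w)\}$. In $\Sigma_{52}$ we have $r_1=1/\cos\theta$ and $r_2=3/\cos\theta$. There, $b=w$ and $s=50+(2-b)\tan\theta$. Note also that

$$\mathcal C\subset\Sigma_{50},\qquad\mathcal R\cap\Sigma_1\subset[47,53]\times[-1,1].$$

*The slow part.* Let $\partial_\theta$ denote differentiation at fixed $b$. Choose a smooth periodic function $\psi(\theta)$ such that

- $\psi'\ge0$ outside $\Sigma_1$;
- $\psi'=0$ on $\Sigma_{50}\setminus\Sigma_1$;
- $\psi'>\max_{\mathcal R}|\partial_\theta s|$ outside $\Sigma_{52}$.

The decrease that periodicity requires takes place in $\Sigma_1$. Define

$$G=Mb^2-s-\psi(\theta).$$

Since $\partial_\theta s>0$ on $\mathcal R\cap\Sigma_{52}$, we have $\partial_\theta G<0$ on $\mathcal R\setminus\mathcal C$, whatever the constant $M$. Since $\nabla b\neq0$ on the compact set $\mathcal R$, we can fix $M>0$ so large that

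$$b\,\nabla b^{\mathrm T}\nabla G\ge1\qquad\text{where }\tfrac12\le|b|\le1. \tag{4.2}$$

At points of $\mathcal C$ with $|s-50|>3$ we have $-\nabla G=(1,-2Mw)$.

*The fast part.* Choose a smooth function $v$, compactly supported in $(0,100)$, with

$$\int v=0,\qquad-40\le v\le200,\qquad v=200\ \text{on }[1,3]\cup[98,99],\qquad v\ge0\ \text{off }[50,97].$$

This is possible because a positive part supported in $(0,4)\cup(97,100)$ has integral at most $1400<40\cdot47$. Choose also a smooth function $a$ with

$$0\le a\le5,\qquad|a'|\le10,\qquad a=5\ \text{on }[3,98],\qquad a=0\ \text{off }[2,99].$$

Let $E(\zeta)=\int_0^sv+w\,a(s)$ for $w<2$, and $E=0$ for $w\ge2$. This function is smooth off the segment $[0,100]\times\{2\}$, which does not meet $\mathcal R$. It vanishes near every point of $\mathcal R\setminus\mathcal C$. Set

$$F_0=\delta G-E$$

near $\mathcal R$, where $\delta>0$ is so small that $\delta\|\nabla G\|\le\frac1{10}$ on $\mathcal R$. In particular, $\delta$ and $2\delta M$ are at most $\frac1{10}$. One further restriction on $\delta$ is made below. Using a cutoff function, extend $F_0$ to the plane so that $F_0-Q$ has compact support.

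*Property (i).* On $\mathcal R\setminus\mathcal C$, which contains the unit disc about $\zeta_*$, we have $\nabla F_0=\delta\nabla G\neq0$. On $\mathcal C$ we have $-\partial_wF_0\ge5-\frac1{10}$ if $3\le s\le98$, and $-\partial_sF_0=v+wa'+\delta\ge\delta$ otherwise.

*Property (ii).* On $\mathcal G$ we have $\beta=1$, so

$$\zeta+p(\zeta)=(s+v+wa',\ w+a)-\delta\nabla G.$$

If $3\le s\le98$, then $a=5$, $a'=0$ and $3\le s+v\le298$. The point therefore lies in $[2.9,299]\times[3.9,6.1]$. Otherwise $v=200$ and the second coordinate equals $(1-2\delta M)w+a$, so the point lies in $[191,310]\times[-1,6]$. Both boxes are contained in $\mathcal R\setminus\mathcal C$.

*Properties (iii) and (iv).* On $\mathcal C\setminus\mathcal G$ we have

$$p=\big(\beta(v+\delta),\,-2\delta Mw\big),\qquad v\ge0.$$

Hence $\zeta+\alpha p\in(s,301]\times[-1,1]\subset\mathcal R$, and this point can lie in $\mathcal A\cup\mathcal G$ only if $s<2$. On $\mathcal A$ the first component of $p$ is at least $200(1-\rho^2)\ge196$.

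On $\mathcal R\setminus\mathcal C$ we have $\|p\|\le\frac1{10}$. This set is at distance at least $1$ from $\mathcal A\cup\mathcal G$, which therefore cannot be reached in one step. Taylor's theorem gives

$$b(\zeta+\alpha p)^2\le b(\zeta)^2-2\alpha\delta\,(b\,\nabla b^{\mathrm T}\nabla G)(\zeta)+\gamma\alpha\delta(\rho^2+\delta),$$

with $\gamma$ independent of $\zeta,\alpha,\delta$ and $\rho$. Take $\delta$ and $\rho_0$ so small that $\gamma(\rho_0^2+\delta)\le2$. If $|b(\zeta)|\ge\frac12$, the right-hand side is at most $b(\zeta)^2\le1$ by (4.2). If $|b(\zeta)|<\frac12$, it is at most $\frac14+O(\delta)$, which is at most $1$ for small $\delta$. In both cases $\zeta+\alpha p\in\mathcal R$. □

### 4.2 *The test problem*

We now place $N\triangleq\lceil\rho^{-2}\rceil$ copies of the trap along a third variable $t$. Fix the following smooth functions.

- $J\ge0$ on $\mathbb R^2$ vanishes exactly on $\mathcal R$ and is constant outside a compact set. Note that $\nabla J=0$ on $\mathcal R$.
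- $\omega:\mathbb R\to[0,1]$ equals $1$ on $[-3,3]$ and $0$ outside $(-4,4)$.
- $S_0$ satisfies $0<S_0(t)\le\min\{1,|t|\}$ for $t\neq0$, and $S_0(t)=1$ for $|t|\ge2$.
- $S_1$ satisfies $0<S_1(t)\le\min\{1,-t\}$ for $t<0$, $S_1(t)=1$ for $t\le-2$, and $S_1(t)=-t$ for $t\ge-\frac12$.

Put

$$H(\zeta,t)=\omega(t)\big(F_0(\zeta)-Q(\zeta)-tJ(\zeta)\big).$$

This function and each of its derivatives are bounded. Choose $R_0\ge2$ such that $\nabla_\zeta H=0$ when $\|\zeta-\zeta_*\|\ge R_0$, and fix constants

$$R=R_0+\sup\|\nabla_\zeta H\|,\qquad P=10+2\ln(2R),\qquad\Lambda\ge1\ \text{ with }\ \Lambda^2\ge2\sup|\partial_tH|.$$

With $t_*=(N+1)P$, define

$$S(t)=S_1(t-t_*)\prod_{j=1}^NS_0(t-jP),\qquad F(\zeta,t)=Q(\zeta)+\sum_{j=1}^NH(\zeta,t-jP)-\Lambda^2\int_0^tS.$$

Since $P>12$, the terms of the sum have disjoint supports. Writing $x=(\rho s,\rho w,\rho\Lambda t,\rho^2y)\in\mathbb R^4$, the test problem is given by

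$$f(x)=\rho^2F(\zeta,t)+\tfrac12\rho^4\big(y^2-q(s)^2\big),\qquad c(x)=\rho^2\big(y+q(s)\big). \tag{4.3}$$

The starting point has $\zeta=\zeta_*$ and $t=y=0$. It is feasible.

Differentiating with respect to $x$ gives

$$g=\big(\rho(\partial_sF-\rho^2qq'),\ \rho\,\partial_wF,\ \rho\,\partial_tF/\Lambda,\ \rho^2y\big),\qquad A=(\rho q',0,0,1).$$

Substitution shows that (2.1) is solved by $d=(\rho p_s,\rho p_w,\rho\Lambda p_t,\rho^2p_y)$ and $\lambda^+=\rho^2(q+q'p_s)$, where

$$p_s=-\beta\,\partial_sF,\qquad p_w=-\partial_wF,\qquad p_t=-\partial_tF/\Lambda^2,\qquad p_y=-y-q-q'p_s. \tag{4.4}$$

The constraint values consequently obey

$$c_{k+1}=(1-\alpha_k)c_k+\rho^2\big[q(s_{k+1})-q(s_k)-q'(s_k)(s_{k+1}-s_k)\big]. \tag{4.5}$$

As $q$ is convex, $c_k\ge0$ for all $k$. The definition of $F$ also gives

$$\begin{aligned}
&p_t=S_0(t-jP)+J(\zeta)/\Lambda^2\in[0,\tfrac32]&&\text{if }|t-jP|\le3\text{ for some }1\le j\le N,\\
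&p_t\in[\tfrac12,\tfrac32]&&\text{if }t\le t_*-2\text{ and }|t-jP|\ge2\text{ for all }1\le j\le N,\\
&p_t=S_1(t-t_*)&&\text{if }t\ge t_*-2.
\end{aligned} \tag{4.6}$$

We first check that the constants of this problem do not deteriorate as $\rho\to0$.

**LEMMA 4.2.** *There are constants $L_0$ and $\Gamma$ such that, for $\rho\le\rho_0$, every run on (4.3) satisfies Assumption 3.1 with $L=L_0$, and for all $k$*

$$\|\zeta_k-\zeta_*\|\le R,\qquad0\le t_{k+1}-t_k\le\tfrac32,\qquad c_k\le\Gamma\rho^2,$$

$$|f(x_k+d_k)-f_k|+|g_k^{\mathrm T}d_k|\le\Gamma\rho^2. \tag{4.7}$$

*Proof.* By (4.4) and $\beta\in[\frac12,1]$,

$$\|\zeta_{k+1}-\zeta_*\|\le(1-\tfrac12\alpha_k)\|\zeta_k-\zeta_*\|+\alpha_k\max_j\|\nabla_\zeta H(\zeta_k,t_k-jP)\|. \tag{4.8}$$

The last term vanishes when $\|\zeta_k-\zeta_*\|\ge R_0$, so the distance never exceeds $R$. By (4.6), $t_k$ is nondecreasing, has increments at most $\frac32$ and stays in $[0,t_*]$.

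On the set $\{\|\zeta-\zeta_*\|\le R,\ 0\le t\le t_*\}$, the first and second derivatives of $F$ are bounded by a constant, and $|F|$ is bounded by a constant multiple of $N$. Since

$$y_{k+1}=(1-\alpha_k)y_k-\alpha_k(q+q'p_s),$$

it follows that $|y_k|\le R'$ for a constant $R'$.

Let $\mathcal X$ be the convex set defined by these bounds on $\zeta$, $t$ and $y$. It also contains $x_k+d_k$, because the argument allows $\alpha_k=1$. On $\mathcal X$, (4.3) gives $|f|=O(\rho^2N)=O(1)$, $|c|=O(\rho^2)$, $\|g\|=O(\rho)$ and $1\le\|A\|\le2$, and the second derivatives with respect to $x$ are $O(1)$. Finally, $\|d_k\|=O(\rho)$ by (4.4), which yields (4.7). □

Next we show that the traps contain no approximately stationary points.

**LEMMA 4.3.** *Problem (4.3) has exactly one first-order point $x_*$. It is the global solution, and near it $f(x)=f(x_*)+\frac12\|x-x_*\|^2$ and $c(x)$ is the fourth coordinate of $x$. Moreover, there are constants $\mu>0$ and $\rho_1\in(0,\rho_0]$ such that, for $\rho\le\rho_1$, every iterate with $t_k\le t_*-2$ has $\operatorname{res}(x_k)>\mu\rho$.*

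*Proof.* If $\tau=t-jP\in[-2,2]$ for some $1\le j\le N$, then

$$\nabla F=\big(\nabla F_0-\tau\nabla J,\ -J-\Lambda^2S_0(\tau)\big).$$

The last component vanishes only if $\zeta\in\mathcal R$ and $\tau=0$. In that case the first component is nonzero by Lemma 4.1(i). At all other points with $t\le t_*-2$, (4.6) gives $|\partial_tF|\ge\Lambda^2/2$. Thus $F$ has no critical point with $t\le t_*-2$. The displayed expression does not depend on $j$, $N$ or $\rho$, so by compactness there is a constant $\mu_0>0$ with

$$\|\nabla F\|\ge\mu_0\qquad\text{if }t\le t_*-2\text{ and }\|\zeta-\zeta_*\|\le R.$$

For $t\ge t_*-2$ we have $\nabla F=(\zeta-\zeta_*,-\Lambda^2S_1(t-t_*))$, which vanishes only at $(\zeta_*,t_*)$.

The feasible set is the graph $y=-q(s)$, on which $f=\rho^2F$, and $F$ is coercive. Hence there is one first-order point, and it is the global solution. The local forms of $f$ and $c$ follow from (4.3).

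The vectors $\sqrt\beta\,(1,0,0,-\rho q')$, $(0,1,0,0)$ and $(0,0,1,0)$ form an orthonormal basis of the null space of $A$. Therefore

$$\operatorname{res}(x)^2=\rho^2\big[\beta(\partial_sF-q'c)^2+(\partial_wF)^2+(\partial_tF)^2/\Lambda^2\big],$$

and so $\operatorname{res}(x)\ge\rho(\|\nabla F\|-|c|)/(2\Lambda)$. Choose $\rho_1\le\rho_0$ with $\Gamma\rho_1^2\le\mu_0/2$, and put $\mu=\mu_0/(5\Lambda)$. □

### 4.3 *The cost of leaving the traps*

The following lemma is the core of the argument. It assumes nothing about how the step-lengths are chosen.

**LEMMA 4.4.** *Let $\rho\le\rho_0$, and consider a run on (4.3) with $t_K>t_*-2$. Then there are indices*

$$0\le i_1<k_1<i_2<k_2<\dots<i_N<k_N<K$$

*such that each $d_{k_j}$ is a blocked restoring step and, with $n_j\triangleq k_j-i_j$,*

$$h_{k_j}\ge\frac{\rho^2}{16\,n_j},\qquad\sum_{i_j\le i<k_j}\alpha_i\le\frac32. \tag{4.9}$$

*Proof.* Fix $j\in\{1,\dots,N\}$, and let $e$ be the first index with $t_e\ge jP-3$. By Lemma 4.2, $t_e<jP$.

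*The run enters the trap.* Consider the consecutive iterations with $t_i\in[(j-1)P+4,\ jP-4]$. In these the terms involving $H$ vanish and $p_t=1$. The first of them has $t_i\le(j-1)P+\frac{11}2$, so their step-lengths sum to at least $P-10$. By (4.8), they reduce $\|\zeta-\zeta_*\|$ to at most $R\exp(-(P-10)/2)=\frac12$.

Any remaining iterations before $e$ have $t_i\in(jP-4,jP-3)$ and $p_t\ge\frac12$. Their step-lengths, apart from the last, sum to at most $2$, so the total is at most $3$. While $\|\zeta_i-\zeta_*\|\le1$, we have in these iterations

$$\nabla_\zeta F=(1-\omega)(\zeta_i-\zeta_*)+\omega\nabla F_0(\zeta_i),\qquad\omega=\omega(t_i-jP).$$

By Lemma 4.1(i), each of them increases the distance to $\zeta_*$ by at most $\alpha_i/10$. Hence $\|\zeta_e-\zeta_*\|\le\frac12+\frac3{10}$, and $\zeta_e\in\mathcal R\setminus\mathcal C$.

*The run must block a step at the gate.* On $\mathcal T\triangleq\mathcal R\times[jP-3,jP]$ we have $J=0$ and $\nabla J=0$. There $(p_s,p_w)$ is the field $p(\zeta)$ of Lemma 4.1, and $0\le p_t\le jP-t$. By parts (ii) and (iii) of that lemma, a step from $\mathcal T$ stays in $\mathcal T$ unless $\zeta_i\in\mathcal G$ and $\alpha_i<1$.

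Since $t_K>jP$, there is a first index $k_j\in(e,K)$ with $\zeta_{k_j}\in\mathcal G$ and $\alpha_{k_j}<1$, and $(\zeta_i,t_i)\in\mathcal T$ for $e\le i\le k_j$. By Lemma 4.1(ii), the full step from $x_{k_j}$ starts and ends at points with $s\ge2$, where $q$ and $q'$ vanish. Formula (4.5) with unit step-length gives $c(x_{k_j}+d_{k_j})=0$.

*The violation at the gate.* Let $i_j$ be the last index in $[e,k_j)$ with $\zeta_{i_j}\notin\mathcal A$. Then $\zeta_{i_j+1}\in\mathcal A\cup\mathcal G$. If $\zeta_{i_j}$ were in $\mathcal G$, the choice of $k_j$ would give $\alpha_{i_j}=1$, and Lemma 4.1(ii) would give $\zeta_{i_j+1}\notin\mathcal C$. So $\zeta_{i_j}\notin\mathcal G$, and Lemma 4.1(iii) shows that $s_{i_j}<1$. Together with Lemma 4.1(iv), this yields

$$s_{i_j}<1\le s_{i_j+1}<\dots<s_{k_j},\qquad2\le s_{k_j}<99,\qquad\sum_{i_j<i<k_j}\alpha_i\le\frac{98}{196}=\frac12.$$

This proves the second inequality in (4.9). It also shows that $\prod_{i_j<i<k_j}(1-\alpha_i)\ge\frac12$.

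For $i_j\le i<k_j$, let $\ell_i$ be the length of $[s_i,s_{i+1}]\cap[\frac54,\frac74]$. These $n_j$ lengths sum to $\frac12$. By (4.1), the bracket in (4.5) at iteration $i$ equals

$$\int_{s_i}^{s_{i+1}}(s_{i+1}-z)\,q''(z)\,\mathrm dz\ge\tfrac12\ell_i^2.$$

Unrolling (4.5) from $c_{i_j}\ge0$ and applying the Cauchy–Schwarz inequality, we obtain

$$c_{k_j}\ge\frac{\rho^2}4\sum_{i_j\le i<k_j}\ell_i^2\ge\frac{\rho^2}{16\,n_j}.$$

In particular $c_{k_j}\neq0$, so $d_{k_j}$ is restoring. The indices for different $j$ are ordered as claimed, because $t_i\in[jP-3,jP]$ for $i_j\le i\le k_j$ and $t_i$ is nondecreasing. □

We can now state the main result.

**THEOREM 4.5.** *There are absolute constants $L_0,\epsilon_0,\gamma_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$ there exist a smooth problem (1.1) with $n=4$ and $m=1$, a feasible point $x_0$ and an integer $N\ge\gamma_0\epsilon^{-2}$ such that:*

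(a) *The problem has a unique first-order point. This point is the global solution, has multiplier zero and satisfies the second-order sufficient condition. Every run from $x_0$ with $W_k=I$ satisfies Assumption 3.1 with $L=L_0$.*

(b) *If such a run has $\operatorname{res}(x_K)\le\epsilon$, then it blocks at least $N$ restoring steps before iteration $K$. In particular, a run that blocks no restoring step has $\operatorname{res}(x_k)>\epsilon$ for all $k$.*

(c) *Let $\pi>0$ and $\eta\in(0,1)$. If such a run has $\operatorname{res}(x_K)\le\epsilon$ and blocks at most $B$ $\pi$-restoring steps before iteration $K$, then*

$$K\ge\gamma_0(1-\eta)\,\pi\,(N-B).$$

*In particular, $K\ge\gamma_0^2(1-\eta)\pi\epsilon^{-2}$ if the run is $\pi$-permissive.*

*Proof.* Take problem (4.3) with $\rho=\epsilon/\mu$. Put $\epsilon_0=\mu\rho_1$ and $\gamma_0=\min\{\mu^2,1/(16\Gamma)\}$, so that $N\ge\rho^{-2}\ge\gamma_0\epsilon^{-2}$. Part (a) follows from Lemmas 4.2 and 4.3.

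If $\operatorname{res}(x_K)\le\epsilon$, then $t_K>t_*-2$ by Lemma 4.3. Lemma 4.4 applies and gives (b).

For (c), at least $N-B$ of the steps $d_{k_j}$ violate (2.5). For each of them, (4.7) gives $(1-\eta)\pi h_{k_j}<\Gamma\rho^2$, and then (4.9) gives

$$n_j>\frac{(1-\eta)\pi}{16\,\Gamma}. \tag{4.10}$$

The claim follows from $K\ge\sum_jn_j$. □

Combining the two theorems determines the complexity of the flexible penalty method.

**COROLLARY 4.6.** *Fix $L\ge L_0$ and the parameters $\eta,\sigma,\kappa^l,\kappa^u,\pi_0^l$. Let $\pi\triangleq\pi_{-1}^u\ge\max\{2,\pi_0^l\}$ and $\epsilon\le\epsilon_0$. Over all runs of Algorithm 2.1 that satisfy Assumption 3.1, the worst-case cost of reaching an $\epsilon$-stationary point is*

$$\Theta(\pi\epsilon^{-2})\ \text{iterations}\qquad\text{and}\qquad\Theta(\pi\log(\pi)\,\epsilon^{-2})\ \text{evaluations of }(f,c).$$

*The implied constants are independent of $\pi$ and $\epsilon$. Both lower bounds hold for every other choice of parameters allowed in Lemma 2.3.*

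*Proof.* The upper bounds follow from Theorem 3.5. The lower bound on iterations follows from Lemma 2.3 and Theorem 4.5(c).

Iteration $i$ evaluates $\log_2(2/\alpha_i)$ trial points. By (4.9) and Jensen's inequality, the iterations $i_j\le i<k_j$ evaluate at least $n_j\log_2(4n_j/3)$ of them. Since $n_j\ge1$ and (4.10) holds for every $j$, this is at least a positive multiple of $\pi\log\pi$, with a factor depending only on $\eta$. Summing over $j$ completes the proof. □

**REMARK 4.7.** For Algorithm 2.1 itself, exact Hessians do not remove the lower bounds, provided the problem may depend on the parameters of the algorithm. Let $Z$ be the finite set of iterates and trial points generated on (4.3) up to the first $\epsilon$-stationary iterate. Let $\xi$ be a fixed smooth bump function equal to $1$ near the origin. For each $z\in Z$, add

$$\tfrac12(x-z)^{\mathrm T}M_z(x-z)\,\xi\big((x-z)/\tau\big)$$

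to $f$ with $M_z=I-\nabla^2f(z)$, and to $c$ with $M_z=-\nabla^2c(z)$. For small $\tau>0$ the supports are disjoint, and all values and gradients on $Z$ are unchanged. The added terms and their first two derivatives are bounded by an absolute constant. The Hessian of the Lagrangian now equals $I$ on $Z$ for every multiplier, so the method with exact Hessians performs the same iterations.

## 5. Final remarks

Under Assumption 3.1, the flexible penalty method has the best possible worst-case order of iterations among line searches that are $\pi_{-1}^u$-permissive. Ordinary backtracking with a large fixed parameter $\pi_{-1}^u$ has the same order. Thus the worst case is governed by the upper end of the interval, however the lower end is managed.

A better order requires rejecting steps that $\phi_{\pi^u}$ accepts, including full steps that restore feasibility exactly. On the test problem, Theorem 4.5(c) shows that on the order of $\epsilon^{-2}$ such rejections are necessary. That many also suffice, since Algorithm 2.1 with $\pi_0^l=\pi_{-1}^u=1$ solves the problem in $O(\epsilon^{-2})$ iterations altogether.

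These are worst-case statements with unoptimized constants, and they are consistent with the practical gains reported by Curtis & Nocedal (2008). The lower bound concerns step-lengths in $(0,1]$ along the SQP direction. It does not cover second-order corrections, restoration phases, returns to earlier iterates or trust region steps.

Finally, the third derivatives of (4.3) grow like $1/\epsilon$, which Assumption 3.1 permits. For fixed $\epsilon$, the factor $\pi$ is attained on a single smooth problem. We do not know whether the full product $\pi\epsilon^{-2}$ remains necessary for all permissive runs when third derivatives are bounded uniformly.

## References

BERAHAS, A. S., SHI, J. & ZHOU, B. (2025) Optimistic noise-aware sequential quadratic programming for equality constrained optimization with rank-deficient Jacobians. arXiv:2503.06702.

BYRD, R. H., GILBERT, J. C. & NOCEDAL, J. (2000) A trust region method based on interior point techniques for nonlinear programming. *Math. Program.*, **89**, 149–185.

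BYRD, R. H., NOCEDAL, J. & WALTZ, R. A. (2008) Steering exact penalty methods for nonlinear programming. *Optim. Methods Softw.*, **23**, 197–213.

CARMON, Y., DUCHI, J. C., HINDER, O. & SIDFORD, A. (2020) Lower bounds for finding stationary points I. *Math. Program.*, **184**, 71–120.

CARTIS, C., GOULD, N. I. M. & TOINT, P. L. (2010) On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, **20**, 2833–2852.

CHAMBERLAIN, R. M. (1979) Some examples of cycling in variable metric methods for constrained minimization. *Math. Program.*, **16**, 378–383.

CHAMBERLAIN, R. M., POWELL, M. J. D., LEMARÉCHAL, C. & PEDERSEN, H. C. (1982) The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Program. Stud.*, **16**, 1–17.

CURTIS, F. E., KHATTI, Z. & ROBINSON, D. P. (2026) A retrospective-approximation interior-point method. arXiv:2610.38857.

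CURTIS, F. E. & NOCEDAL, J. (2008) Flexible penalty functions for nonlinear constrained optimization. *IMA J. Numer. Anal.*, **28**, 749–769.

CURTIS, F. E., O'NEILL, M. J. & ROBINSON, D. P. (2024) Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. *Math. Program.*, **205**, 431–483. Theorem numbering follows arXiv:2112.14799.

FLETCHER, R. & LEYFFER, S. (2002) Nonlinear programming without a penalty function. *Math. Program.*, **91**, 239–269.

GILL, P. E. & ROBINSON, D. P. (2013) A globally convergent stabilized SQP method. *SIAM J. Optim.*, **23**, 1983–2010.

GRIPPO, L., LAMPARIELLO, F. & LUCIDI, S. (1986) A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.*, **23**, 707–716.

HAN, S. P. (1977) A globally convergent method for nonlinear programming. *J. Optim. Theory Appl.*, **22**, 297–309.

MARATOS, N. (1978) Exact penalty function algorithms for finite dimensional and control optimization problems. *Ph.D. Thesis*, University of London.

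POWELL, M. J. D. (1978) A fast algorithm for nonlinearly constrained optimization calculations. *Numerical Analysis, Dundee 1977* (G. A. Watson ed.). Lecture Notes in Mathematics, vol. 630. Berlin: Springer, pp. 144–157.

SMEE, O. & ROOSTA, F. (2026) Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints. arXiv:2609.09683.
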